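# Propose and Test: The Memory Needed to Recover a Fraction of the Gain from Retraining a High-Dimensional Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental learners run between offline training jobs and are meant to deliver much of what retraining would. The existing guarantee for Lambda Learner, a Hessian-based method of this kind, compares it with the stale model up to a cubic remainder. We ask how much memory any method needs to secure a fraction $\rho$ of the reduction in training loss achieved by full retraining. We consider ridge-regularized logistic regression with offsets, on $n$ instances in the unit ball of $\mathbb R^d$, when retraining moves the model by at most $\gamma$. Fix $\rho\in(0,1)$, and let $\gamma$ be large, $d\ge\gamma^4$ and $n\ge d\gamma^4$. Up to factors polynomial in $\gamma$ and $\log n$, the optimal worst-case number of bits kept between batches is

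$$d\min\{n,\;de^{\rho\gamma/(2-\rho)}\}+\min\{n,\;de^{\rho\gamma}\}$$

for randomized learners, and $d\min\{n,de^{\rho\gamma}\}$ for deterministic ones. The two randomized terms are the costs of proposing an update and of testing it. The lower bounds already hold at the first incremental update.

## 1 Introduction

A response prediction model starts to age as soon as it is deployed. Retraining on the whole history repairs it but is slow, so production systems update it from mini-batches and a small summary of the past. In Lambda Learner, Ramanath et al. [1] use the previous coefficients and a Hessian as that summary. Their experiments place the method between a model that is never updated and one that is retrained instantly. Their Theorems 4.1 and 4.2 show an improvement over the former, up to a remainder cubic in the distances between iterates.

One would like a guarantee without that remainder, which also says how much of the gap between the two baselines is closed. Two difficulties arise when the model has to move far:

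- **Finding an update.** Old instances that contribute almost nothing to the Hessian can become expensive after a long step. The learner must remember enough to steer around them.
- **Trusting an update.** A step that looks good on the summary may do worse than the stale model. The learner must remember enough to reject it.

We determine the memory that each requires. They grow at different exponential rates, and either can dominate.

### 1.1 Related Work

Lambda Learner is an online Laplace approximation; see also Ritter et al. [2]. Huggins et al. [3] summarize logistic data by higher moments. Jenkinson Alvarez [4] shows that no fixed number of derivatives supports exact logistic updates, but does not bound the cost of approximate ones. Dagan et al. [5] prove quadratic memory lower bounds for linear prediction, and Xu [6] studies the memory needed for updates that protect a quadratic loss.

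From the coreset point of view, Munteanu et al. [7] prove that a multiplicative approximation of the optimal logistic loss needs $\Omega(n/\log n)$ bits. Woodruff and Yasuda [8] and Dexter et al. [9] give bounds in terms of a data-dependent imbalance parameter. These results concern the total loss. The gain from retraining can be a tiny part of that loss, so their upper bounds do not control it. Their lower bounds do not address a learner that may settle for part of the gain. Our first construction follows their use of the INDEX problem, with nearly orthogonal vectors as in [9].

Exponential dependence on a radius also appears in streaming attention, where Chen et al. [10, 11] obtain nearly tight bounds for answering a given query. The hard keys and queries of [11] are shifted in opposite directions along one common axis. Our second construction has the same planar geometry, but each instance has its own hidden axis, which a successful update must reveal. A learner chooses its own query point, and that freedom produces the exponent $\rho/(2-\rho)$.

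Our algorithms use Bach's curvature inequality [12], online leverage scores [13], random projections [14], chaining as used for sparsification [15, 16], and merge-and-reduce [17]. We know of no earlier bounds for the fraction of the retraining gain.

### 1.2 Our Contributions

In the parameter range (2) below, and up to factors polynomial in $\gamma$ and $\log n$, we make three contributions. 1) We prove memory lower bounds for every incremental learner, whatever its summary or running time. 2) We match the randomized bound with a learner that proposes updates from a small sample and tests them on short fingerprints of a larger one. 3) We determine the deterministic complexity, which can be larger by a factor of $d$.

### 1.3 Terminology and Notation

An instance is a triple $(x,\zeta,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$, offset $|\zeta|\le n$ and label $y\in\{0,1\}$. The offset represents the score of the frozen fixed-effects model in [1]. A stream consists of batches $\Omega^{(0)},\dots,\Omega^{(t)}$, with $t<n$ and at most $n$ instances in total.

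The forgetting factor $\delta\in(0,1]$ and ridge parameter $\lambda>0$ are fixed, and constants may depend on them. Logarithms are natural. We write $\ell(z)=\log(1+e^z)$ and $\|u\|_Q^2=u^\top Qu$.

## 2 Background

### 2.1 Learning on Data Streams

Give an instance $i\in\Omega^{(j)}$ the weight $w_i=\delta^{t-j}$. The regularized objective of [1] is

$$F_t(\beta)=\sum_i w_i\big[\ell(\zeta_i+x_i\cdot\beta)-y_i(\zeta_i+x_i\cdot\beta)\big]+\tfrac\lambda2\|\beta\|^2 .$$

Its minimizer $\beta^{*(t)}$ is the retrained model, and $\beta^{*(0)}$ is the stale model. The *gain* of an update $u$ is

$$G(u)=F_t(\beta^{*(0)})-F_t(\beta^{*(0)}+u).$$

Put $u^*=\beta^{*(t)}-\beta^{*(0)}$ and $G^*=G(u^*)$. We call $\|u^*\|$ the *drift*. Unlike the distances in [1], it does not depend on the learner.

### 2.2 Incremental Learning

A learner keeps a state of $S$ bits. It computes each new state from the old state and the entire current batch. Time and working space within a step are not charged. Its output $\hat u$, computed from the final state, is *successful* if

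$$G(\hat u)\ge\rho\,G^*-1/n. \tag{1}$$

The term $1/n$ allows for rounding. A *$(\rho,\gamma)$-learner* succeeds with probability at least $0.9$ on every stream with drift at most $\gamma$. Throughout, we assume

$$\gamma\ge\gamma_0(\delta,\lambda),\qquad d\ge\gamma^4,\qquad n\ge d\gamma^4,\qquad \frac{80\log\gamma}{\gamma}\le\rho\le1-\frac1\gamma, \tag{2}$$

where $\gamma_0$ is a sufficiently large constant.

## 3 Propose and Test

### 3.1 Formulation for Incremental Updates

Let $a_i=\zeta_i+x_i\cdot\beta^{*(0)}$ be the stale score. Define

$$h_i=w_i\ell''(a_i),\qquad \phi_i(z)=\frac{\ell(a_i+z)-\ell(a_i)-\ell'(a_i)z}{\ell''(a_i)},\qquad H=\lambda I+\sum_ih_ix_ix_i^\top .$$

With $g=-\nabla F_t(\beta^{*(0)})$, we have

$$G(u)=g\cdot u-\Psi(u),\qquad \Psi(u)=\sum_ih_i\phi_i(x_i\cdot u)+\tfrac\lambda2\|u\|^2. \tag{3}$$

The vector $g$ is cheap to maintain, so the difficulty lies in $\Psi$. Set

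$$r=\rho+1/\gamma,\qquad s=r\gamma,\qquad k=\frac{r\gamma}{2-r}.$$

Let $\bar\phi_i$ equal $\phi_i$ on $[-k,k]$ and follow its tangent lines outside that interval. Define $\bar\Psi$ as in (3), with $\bar\phi_i$ in place of $\phi_i$. The *tail* $T=\Psi-\bar\Psi$ is convex and nonnegative, and it vanishes on the ball of radius $k$.

### 3.2 Algorithm Details

Concavity gives $G(ru^*)\ge rG^*$, so it suffices to approximate $\Psi$ on the ball of radius $s$. The curvature of $\phi_i$ can grow by a factor $e^s$ there, and about $de^s$ instances suffice. This is our deterministic learner.

The randomized learner (Algorithm 1, Appendix A) first ignores the tail and computes a ridge path. Consider a point on this path whose truncated gain is just below that of $u^*$. It lies in the ball with diameter $[0,u^*]$. After shrinking by $r$, it is a convex combination of $u^*$ and a point of norm at most $k$, so its tail is controlled by that of $u^*$. Proposing therefore needs only about $de^k$ instances.

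The learner does not know which point on the path is the right one, so it tests them against the full loss. This needs about $de^s$ instances. However, the candidates are few and independent of the test sample, so a short random projection of each instance is enough.

## 4 Theory

Define

$$S_{\rm rand}=d\min\{n,de^{\rho\gamma/(2-\rho)}\}+\min\{n,de^{\rho\gamma}\},\qquad S_{\rm det}=d\min\{n,de^{\rho\gamma}\}.$$

The proofs are in Appendix B.

### 4.1 First incremental update ($t=1$)

**Theorem 4.1.** *Assume (2). Every $(\rho,\gamma)$-learner needs at least $\gamma^{-44}S_{\rm rand}$ bits, and every deterministic one needs at least $\gamma^{-27}S_{\rm det}$ bits. These bounds apply to the state kept after $\Omega^{(0)}$, on streams with $t=1$, $\beta^{*(0)}=0$ and offsets in $[-\gamma,0]$.*

### 4.2 Subsequent incremental updates (any $t$)

**Theorem 4.2.** *Assume (2). There is a randomized $(\rho,\gamma)$-learner with $(\gamma\log n)^{O(1)}S_{\rm rand}$ bits, and a deterministic one with $(\gamma\log n)^{O(1)}S_{\rm det}$ bits. Neither needs to know $t$ in advance.*

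**Note.** Fix $\rho\in(0,1)$ and let $d\to\infty$. Substituting into the theorems gives two consequences.

- Let $\gamma=c\log d$ for a fixed $c>0$, and let $d^{1+c}\le n\le d^{O(1)}$. The optimal memory is $d^{a+o(1)}$, where $a=\max\{2+c\rho/(2-\rho),\,1+c\rho\}$ with randomness and $a=2+c\rho$ without. For half of the gain, proposing dominates when $c<6$ and testing dominates when $c>6$.
- Let $d^2\le n\le d^{O(1)}$. With $d^2(\log d)^{O(1)}$ bits, a drift of order $\log\log d$ can be handled, and no larger order can. This limit applies to Lambda Learner with a full Hessian stored at polylogarithmic precision, and to any replacement of the same size.

## 5 Conclusion

In the range (2), the memory needed for a fraction of the retraining gain is determined up to factors polynomial in $\gamma$ and $\log n$. A Hessian-sized summary can guarantee a fixed fraction only under very small drift. The results are worst-case statements about training loss, so they do not conflict with the empirical results of [1]. We have not optimized the polynomial factors or the running times, and we do not treat $d<\gamma^4$.

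## References

[1] R. Ramanath et al. Lambda Learner: Fast incremental learning on data streams. KDD 2021. arXiv:2010.05154.

[2] H. Ritter, A. Botev, D. Barber. Online structured Laplace approximations for overcoming catastrophic forgetting. NeurIPS 2018.

[3] J. Huggins, R. Adams, T. Broderick. PASS-GLM. NeurIPS 2017.

[4] R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881.

[5] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT 2019.

[6] P. Xu. Information required to preserve past learning. arXiv:2612.50215.

[7] A. Munteanu, C. Schwiegelshohn, C. Sohler, D. Woodruff. On coresets for logistic regression. NeurIPS 2018.

[8] D. Woodruff, T. Yasuda. Online Lewis weight sampling. arXiv:2207.08268.

[9] G. Dexter, P. Drineas, R. Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639.

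[10] J. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

[11] The same authors. Attention under bounded key–query similarity. arXiv:2610.35020.

[12] F. Bach. Self-concordant analysis for logistic regression. Electron. J. Statist., 2010.

[13] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.

[14] D. Achlioptas. Database-friendly random projections. J. Comput. Syst. Sci., 2003.

[15] M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.

[16] A. Jambulapati, J. Lee, Y. Liu, A. Sidford. Sparsifying generalized linear models. STOC 2024.

[17] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Algorithm

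Set $\eta=1/(8\gamma)$, $\alpha=\eta/(8\gamma^2)$, $\kappa=\eta/(32\gamma)$ and $P=\lceil\gamma^{10}\log n\rceil$. Lemma B.4 defines a sample at rate $R$ and its inclusion probabilities $q_i$. In each sum below, $q_i$ refers to the sample being summed over.

**Algorithm 1: Propose and Test**

1. Draw a $P\times d$ matrix $\Pi$ with independent uniform entries $\pm P^{-1/2}$.
2. As batches arrive, maintain $g$, a matrix $M$ with $H/2\preceq M\preceq H$, and three independent samples. Samples $I_1,I_2$ have rate $Pe^k$ and store $x_i$. Sample $I_3$ has rate $Pe^s$ and stores $\Pi x_i$ instead. All three store $a_i$ and the batch index.
3. *Propose.* For each $\mu=n^{-2}(1+\gamma^{-4})^j\le2n^4$, $j=0,1,\dots$, compute
$$\hat u_\mu=\arg\max_u\ g\cdot u-\sum_{i\in I_1}\frac{h_i}{q_i}\bar\phi_i(x_i\cdot u)-\frac{\lambda+\mu}2\|u\|^2-\frac\alpha2\|u\|_M^2 .$$
The candidates are $0$ and those vectors $(1-\eta)r\hat u_\mu$ that have norm at most $s$.
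4. *Test.* For each candidate $v$, compute
$$\hat\Psi(v)=\frac\lambda2\|v\|^2+\sum_{i\in I_2}\frac{h_i}{q_i}\bar\phi_i(x_i\cdot v)+\sum_{i\in I_3}\frac{h_i}{q_i}(\phi_i-\bar\phi_i)(\Pi x_i\cdot\Pi v).$$
5. Output the candidate maximizing $g\cdot v-\hat\Psi(v)/(1-\kappa)$.

## B Memory Bounds for Incremental Updates

We use the following standard facts, in which $c$ and $C$ are absolute constants. A *random sign vector* is uniform in $\{\pm m^{-1/2}\}^m$.

- **Hoeffding.** For a random sign vector $p$ and $a>0$, $\Pr(p\cdot q\ge a)\le\exp(-ma^2/(2\|q\|^2))$.
- **Operator norm** [18, Theorem 4.4.5]. For $N\ge m$ independent random sign vectors, $\sum_ip_ip_i^\top\preceq(CN/m)I$ with probability at least $1-2e^{-N}$.
- **Projection** ([14], with polarization). For $0<\epsilon<1$, $\Pr(|\Pi x\cdot\Pi v-x\cdot v|>\epsilon\|x\|\|v\|)\le4e^{-c\epsilon^2P}$.
- **Dudley** [18, 19]. For independent uniform signs $\varepsilon_i$ and a bounded set $U\ni0$ of vectors, $\mathbb E\sup_{b\in U}|\sum_i\varepsilon_ib_i|\le C\int_0^\infty\sqrt{\log\mathcal N(U,\|\cdot\|,\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number.
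- **Dual Sudakov and volume bounds** [19]. Given at most $n$ vectors $b_i$ in the unit ball of $\mathbb R^d$, that ball satisfies $\log\mathcal N\le\min\{C\epsilon^{-2}\log n,\ d\log(3/\epsilon)\}$ at scale $\epsilon\le1$ in the seminorm $\max_i|b_i\cdot u|$.

### B.1 Proof of Theorem 4.1

**Lemma B.1.** *Let $Y_1,\dots,Y_N,\omega$ be independent, and let $Z$ take at most $2^S$ values. Suppose that for each $j$ some test of $(Y_j,Z,\omega)$ passes with probability at least $0.8$. Suppose also that, for every fixed $(Z,\omega)$, it passes with probability at most $\pi\le1/2$ when $Y_j$ is redrawn. Then $S\ge N\log(1/\pi)/20$.*

*Proof.* Independence gives $S\log2\ge\sum_jI(Y_j;Z,\omega)$. Apply data processing to the outcome of test $j$. The binary entropy is at most $0.51$ on $[0.8,1]$, so
$$I(Y_j;Z,\omega)\ge0.8\log(1/\pi)-0.51\ge0.06\log(1/\pi).\qquad\square$$

Below, $Z$ is the state after $\Omega^{(0)}$ and $\omega$ comprises all the learner's random bits.

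**The streams.** Put
$$\Delta=4\log\gamma,\quad \Gamma=\gamma-1,\quad m=\lfloor d/2\rfloor,\quad W=\lceil\gamma^2\rceil,\quad V=\delta\lceil\gamma W/\delta\rceil .$$
Then $\gamma W\le V\le2\gamma^3$, and both $W$ and $V$ are at most $e^\Delta$. Each construction will choose $A\in[\gamma/2,\Gamma]$ and $B\in[2\Delta,\gamma]$. Set
$$N=\min\{\lfloor me^{B-2\Delta}\rfloor,\ \lfloor n/\gamma^4\rfloor\},$$
so that $m\le N\le me^\gamma$.

Take a list $X$ of at most $N$ unit vectors and a unit vector $c$, padded with zeros to dimension $d$. For each $x\in X$, the batch $\Omega^{(0)}$ contains $V/\delta$ copies each of $(x,-B,0)$ and $(-x,-B,0)$. The batch $\Omega^{(1)}$ contains $W$ copies of $(c,-A,1)$. There are at most $n$ instances in total.

Since $F_0$ is even, $\beta^{*(0)}=0$. Up to an additive constant, $F_1$ equals
$$L(u)=W\ell(A-c\cdot u)+V\sum_{x\in X}\psi(x\cdot u)+\tfrac\lambda2\|u\|^2,$$
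where
$$\psi(z)=\ell(z-B)+\ell(-z-B)-2\ell(-B)=\log\big(1+2\ell''(B)(\cosh z-1)\big).$$
As $\ell''(B)\le e^{-B}$, these two expressions give
$$\max\{0,|z|-B-2\}\le\psi(z)\le e^{|z|-B},\qquad \psi(z)\le2e^{-B}z^2\ \text{ for }|z|\le1 .$$
In particular,
$$\max_i|z_i|\le1\ \text{ and }\ \sum_iz_i^2\le\gamma^3N/m\quad\Longrightarrow\quad V\sum_i\psi(z_i)\le4\gamma^6e^{-2\Delta}\le1. \tag{4}$$

**Lemma B.2.** *(a) If $G(u)\ge-1$, then $\|u\|^2\le4\gamma^3/\lambda$ and $|x\cdot u|\le B+3$ for all $x\in X$.*

*(b) Suppose some $u_0$ satisfies $\|u_0\|\le\Gamma$, $c\cdot u_0\ge A+\Delta$ and $V\sum_{x\in X}\psi(x\cdot u_0)\le2$. Then the drift is at most $\gamma$, and every successful output has $c\cdot\hat u\ge\rho A-\Delta$.*

*Proof.* (a) We have $L(u)\le W\ell(A)+1\le W\gamma$, and all terms of $L$ are nonnegative. Hence $\lambda\|u\|^2/2\le2\gamma^3$ and $\psi(x\cdot u)\le1$.

(b) Since $W\ell(-\Delta)\le1$,
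$$\tfrac\lambda2\|u^*\|^2\le L(u^*)\le L(u_0)\le3+\tfrac\lambda2\Gamma^2\le\tfrac\lambda2\gamma^2 .$$
This bounds the drift and gives $G^*\ge W(A-\lambda)$. Also $G(u)\le W\max\{c\cdot u,0\}$ for every $u$. Success therefore implies $\max\{c\cdot\hat u,0\}\ge\rho(A-\lambda)-1\ge\rho A-\Delta>0$. $\square$

Call a list of sign vectors $p_1,\dots,p_N\in\mathbb R^m$ *regular* if $|p_i\cdot p_j|\le1/\gamma$ for $i\ne j$ and $\sum_ip_ip_i^\top\preceq(\gamma N/m)I$. Since $m\ge\gamma^4/3$ and $N\le me^\gamma$,
$$2N^2e^{-m/(2\gamma^2)}\le e^{-m/(4\gamma^2)}. \tag{5}$$
By Hoeffding's inequality and the operator norm bound, a random list is regular with probability at least $0.99$.

**The cost of testing.** Choose $A=\Gamma-\Delta$ and $B=\rho\gamma-4\Delta$. Let $X$ be a sublist of a regular list. We distinguish two cases.

- *Free case: $|x\cdot c|\le1/\gamma$ for all $x\in X$.* By (4), Lemma B.2(b) applies with $u_0=\Gamma c$. The drift is at most $\gamma$, and success implies $c\cdot\hat u\ge\rho A-\Delta>B+3$.
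- *Blocked case: $c\in X$.* By Lemma B.2(a), success implies $c\cdot\hat u\le B+3$. To bound the drift, compare $u^*$ with $u_0=(c\cdot u^*)c$, whose norm is at most $B+3\le\Gamma$ by the same lemma. The terms of $L$ depending only on $c\cdot u$ agree at these two points. By (4), the other vectors of $X$ contribute at most $1$ at $u_0$. Thus $\lambda\|u^*\|^2/2\le1+\lambda\Gamma^2/2\le\lambda\gamma^2/2$.

Fix a regular list and include $p_j$ in $X$ according to a uniform bit $Y_j$. With $c=p_j$, the output determines $Y_j$ with probability at least $0.9$. Lemma B.1 with $\pi=1/2$ gives
$$S=\Omega(N)=\Omega\big(\gamma^{-24}\min\{n,de^{\rho\gamma}\}\big). \tag{6}$$

**Deterministic learners.** Keep the same $A$ and $B$. Suppose regular lists $X$ and $X'$ lead to the same state. Each $c\in X'$ is blocked for $X'$, so it cannot be free for $X$. By (5), a random sign vector fails to be free for a fixed $X$ with probability at most $e^{-m/(4\gamma^2)}$.

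The regular lists leading to any one state therefore have total probability at most $e^{-Nm/(4\gamma^2)}$. Summing over states gives $2^Se^{-Nm/(4\gamma^2)}\ge0.99$. Hence $S=\Omega(\gamma^{-26}S_{\rm det})$, which proves the deterministic claim.

**The cost of proposing.** Choose $\theta\in(0,\pi/2)$, $A$ and $B$ by
$$\cos^2\theta=\frac{1-4\Delta/\Gamma}{2-\rho},\qquad A=\Gamma\cos\theta-\Delta,\qquad B=\rho\Gamma\cos^2\theta-3\Delta .$$
Then $A\ge\gamma/2$, and
$$\Gamma\cos2\theta=B-\Delta,\qquad B\ge\frac{\rho\gamma}{2-\rho}-8\Delta\ge2\Delta .$$
Fix a regular list $(p_i)$ and draw independent random sign vectors $v_1,\dots,v_N$. Let $X$ consist of the vectors $x_i=(p_i\cos\theta,\ v_i\sin\theta)$, and let $c=(p_j,0)$.

Suppose $(v_i)$ is regular, and put $u_0=\Gamma(p_j\cos\theta,\,-v_j\sin\theta)$. Then $c\cdot u_0=A+\Delta$. Also $x_j\cdot u_0=B-\Delta$, so $V\psi(x_j\cdot u_0)\le1$. For $i\ne j$, the numbers
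$$x_i\cdot u_0=\Gamma\big(\cos^2\theta\;p_i\cdot p_j-\sin^2\theta\;v_i\cdot v_j\big)$$
satisfy the hypotheses of (4), by regularity and convexity of the square. Thus Lemma B.2(b) applies.

Let $\hat u_1,\hat u_2$ be the first two blocks of $m$ coordinates of a successful output. Part (b) gives
$$\cos\theta\;p_j\cdot\hat u_1\ge\cos\theta\,(\rho A-\Delta)\ge B+\Delta,$$
while part (a) gives $x_j\cdot\hat u\le B+3$. Consequently,
$$v_j\cdot\hat u_2\le-1\qquad\text{and}\qquad\|\hat u_2\|^2\le4\gamma^3/\lambda. \tag{7}$$

Event (7) has probability at least $0.99\cdot0.9>0.8$. The output depends only on $Z$, $\omega$ and $j$. If $v_j$ is redrawn, Hoeffding's inequality bounds the probability of (7) by $\exp(-\lambda m/(8\gamma^3))\le1/2$. Lemma B.1 now gives
$$S=\Omega(Nm/\gamma^3)=\Omega\big(\gamma^{-43}\,d\min\{n,de^{\rho\gamma/(2-\rho)}\}\big).$$
Together with (6), this proves the theorem. $\blacksquare$

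### B.2 Proof of Theorem 4.2

By (2), we have $2\le k\le s\le\gamma$, $s=\rho\gamma+1$ and $k\le\rho\gamma/(2-\rho)+2$.

**Rounding.** We have $\|\beta^{*(0)}\|\le n/\lambda$ and $\|g\|\le2n$. The learner stores $\beta^{*(0)}$, and maintains $g$ and $H$, to accuracy $n^{-C}$ for a large constant $C$. It rounds $a_i$, and rounds $x_i$ toward zero, to inverse-polynomial accuracy as well. Each number then takes $O(\log n)$ bits, and $G$ changes by at most $1/(4n)$ on the ball of radius $\gamma$. Since $H\succeq\lambda I$, three quarters of the stored Hessian is a valid choice of $M$.

From now on, (3) denotes the rounded function, with $\|g\|\le3n$. Let $u^*$ maximize it over $\|u\|\le\gamma$, and put $G^*=G(u^*)$. It suffices to output $\hat u$ with $\|\hat u\|\le\gamma$ and $G(\hat u)\ge\rho G^*-1/(2n)$.

**Curvature.** We have $\phi_i(0)=\phi_i'(0)=0$, $\phi_i''(0)=1$ and $|\phi_i'''|\le\phi_i''$. Hence $e^{-|z|}\le\phi_i''(z)\le e^{|z|}$. Integrating these inequalities gives
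$$\frac{z^2}{2+|z|}\le\phi_i(z)\le\frac{e^{|z|}z^2}2,\qquad|\phi_i'(z)|\le|z|+\phi_i(z), \tag{8}$$
$$\bar\phi_i(z)\le\frac{e^kz^2}2,\qquad\bar\phi_i'^{\,2}\le2e^k\bar\phi_i\ \text{ on }\mathbb R,\qquad\phi_i'^{\,2}\le2e^s\phi_i\ \text{ on }[-s,s]. \tag{9}$$
In particular, $\Psi(u)\le e^{\|u\|}\|u\|_H^2/2$.

**Lemma B.3.** *Let $\|u\|\le\gamma$.*

*(a) $\|u\|_H^2\le2\gamma\bar\Psi(u)$.*

*(b) If $\bar\Psi(u)\le g\cdot u$, then $g\cdot u\le8\gamma G^*$ and $\|u\|_H^2\le16\gamma^2G^*$.*

*(c) If $\|u\|\le1$ and $\|u\|_H^2\le G^*$, then $G(u)\ge-4G^*$.*

*Proof.* (a) For $|z|\le k$, (8) gives $\bar\phi_i(z)\ge z^2/(2\gamma)$. For $k\le|z|\le\gamma$, convexity gives $\bar\phi_i(z)\ge|z|k/(2+k)\ge z^2/(2\gamma)$. Sum over $i$.

(b) By (a), $\|u\|_H^2\le2\gamma\,g\cdot u$. Therefore
$$G^*\ge G\Big(\frac u{4\gamma}\Big)\ge\frac{g\cdot u}{4\gamma}\Big(1-\frac{e^{1/4}}4\Big)\ge\frac{g\cdot u}{8\gamma}.$$

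(c) We have $G(u)=-G(-u)-\Psi(u)-\Psi(-u)\ge-(1+e)G^*$. $\square$

#### The randomized learner

Let $\tau_i=h_ix_i^\top H^{-1}x_i$, so that $h_i(x_i\cdot u)^2\le\tau_i\|u\|_H^2$.

**Lemma B.4.** *For $R\ge1$, one can maintain a sample that contains instances independently, with probabilities $q_i\ge\min\{1,R\tau_i\}$ and $\sum_iq_i=O(Rd\log n)$. The probabilities are determined by the stream. Maintaining them needs $O(\log n)$ bits per sampled instance and no access to $x_i$ after its batch.*

*Proof.* Let $H_j,M_j$ be the matrices after batch $j$, and put $H_{-1}=\lambda I$. When instance $i$ arrives in batch $j$, let $\sigma_i$ be the least power of two that is at least $\max\{\ell''(a_i)x_i^\top M_j^{-1}x_i,\,1/n\}$. Use
$$q_i=\min\{1,\ R\sigma_i,\ Rw_i/\lambda\}.$$
This is nonincreasing in time and depends only on $\sigma_i$ and the age of the instance. Independent thinning therefore maintains the sample.

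Each new batch multiplies $h_i$ by $\delta$, while $H_j\succeq\delta H_{j-1}$. Thus $\tau_i$ never increases, and $\tau_i\le\sigma_i$. Also $\tau_i\le w_i/\lambda$. This proves the lower bound on $q_i$.

Instances with $w_i<1/n$ contribute at most $R/\lambda$ to $\sum_iq_i$. For batch $j$,
$$\sum_{i\in\Omega^{(j)}}\ell''(a_i)x_i^\top H_j^{-1}x_i\le\operatorname{tr}(I-\delta H_j^{-1}H_{j-1})\le\log\det H_j-\log\det(\delta H_{j-1}).$$
Over the batches with $\delta^{t-j}\ge1/n$, this telescopes to $O(d\log n)$. Since $M_j\succeq H_j/2$, the corresponding $\sigma_i$ also sum to $O(d\log n)$. $\square$

Algorithm 1 aborts if a sample exceeds a large constant times its bound $Rd\log n$. By Chernoff's inequality and a union bound over batches, this has probability at most $0.01$. No sample has more than $n$ elements. An element of $I_1$ or $I_2$ takes $O(d\log n)$ bits, and an element of $I_3$ takes $O(P\log n)$ bits. Including $\Pi$, $M$, $g$ and $\beta^{*(0)}$, the memory is $(\gamma\log n)^{O(1)}S_{\rm rand}$.

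For correctness, we will use the consequence $(1/q_i-1)\tau_i\le1/R$ of Lemma B.4.

**Lemma B.5 (proposing).** *If $G^*\ge1/(2n)$, then with probability at least $0.99$ some candidate $v$ has $G(v)\ge(r-7\eta)G^*$.*

*Proof.* Define the concave function $\bar G(u)=g\cdot u-\bar\Psi(u)-\frac\alpha2\|u\|_M^2$. Then $G\ge\bar G-T$, and Lemma B.3(b) gives
$$\bar G(u^*)-T(u^*)=G^*-\tfrac\alpha2\|u^*\|_M^2\ge(1-\eta)G^*. \tag{10}$$

*Step 1: a point on the exact ridge path.* For $\mu>0$, let $u_\mu$ maximize $\bar G(u)-\frac\mu2\|u\|^2$. It depends continuously on $\mu$. Comparison with $0$ gives $\frac\mu2\|u_\mu\|^2\le\bar G(u_\mu)\le g\cdot u_\mu$. Combining this with comparison against $u^*$ yields
$$\bar G(u^*)-\mu\gamma^2/2\le\bar G(u_\mu)\le2\|g\|^2/\mu .$$
By the intermediate value theorem, there is $\mu^\circ$ such that $u^\circ=u_{\mu^\circ}$ satisfies
$$\bar G(u^\circ)=\bar G(u^*)-\eta G^*\ge G^*/2 .$$
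The same bounds give $16\alpha G^*\le\mu^\circ\le4\|g\|^2/G^*$. In particular, $\mu^\circ\in[n^{-2},n^4]$.

*Step 2: its tail.* We have $\nabla\bar G(u^\circ)=\mu^\circ u^\circ$ and $\bar G(u^*)\ge\bar G(u^\circ)$. Concavity implies $u^\circ\cdot(u^*-u^\circ)\ge0$, that is,
$$\|u^\circ-u^*/2\|\le\|u^*\|/2\le\gamma/2 .$$
Thus $\|u^\circ\|\le\gamma$, and
$$ru^\circ=\frac r2\,u^*+\Big(1-\frac r2\Big)z\qquad\text{with}\qquad\|z\|\le\frac{r\gamma}{2-r}=k .$$
Since $T(z)=0$, convexity gives $T(ru^\circ)\le\frac r2T(u^*)$. Concavity gives $\bar G(ru^\circ)\ge r\bar G(u^\circ)$. By (10),
$$G(ru^\circ)\ge r\big(\bar G(u^*)-\eta G^*-T(u^*)\big)\ge(r-2\eta)G^*. \tag{11}$$

*Step 3: sampling error.* Take a grid value $\mu\in[\mu^\circ,(1+\gamma^{-4})\mu^\circ]$. The gradient at $u^\circ$ of the objective in line 3 of Algorithm 1 is $D-(\mu-\mu^\circ)u^\circ$, where
$$D=\sum_i\big(1-\mathbf 1[i\in I_1]/q_i\big)\,h_i\bar\phi_i'(x_i\cdot u^\circ)\,x_i .$$
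Lemma B.3(b) gives $\bar\Psi(u^\circ)\le g\cdot u^\circ\le8\gamma G^*$. Independence and (9) then give
$$\mathbb E\|D\|_{H^{-1}}^2=\sum_i(1/q_i-1)\tau_ih_i\bar\phi_i'(x_i\cdot u^\circ)^2\le\frac{2\bar\Psi(u^\circ)}P\le\frac{16\gamma G^*}P .$$

The objective is $1$-strongly concave in the norm of $Q=\alpha M+\mu I$, and $Q\succeq\alpha H/2$. Also $\mu^\circ\|u^\circ\|^2\le2\bar G(u^\circ)\le16\gamma G^*$. By Markov's inequality, with probability at least $0.99$,
$$\|\hat u_\mu-u^\circ\|_Q^2\le\|D-(\mu-\mu^\circ)u^\circ\|_{Q^{-1}}^2\le\frac{6400\,\gamma G^*}{\alpha P}+32\gamma^{-7}G^*\le\frac{\alpha\eta^2}2G^* .$$
Since $\mu\ge16\alpha G^*$, this implies both $\|\hat u_\mu-u^\circ\|\le\eta$ and $\|\hat u_\mu-u^\circ\|_H^2\le\eta^2G^*$.

The vector $v=(1-\eta)r\hat u_\mu$ has norm at most $r(1-\eta)(\gamma+\eta)\le s$, so it is a candidate. Moreover, $v=(1-\eta)ru^\circ+\eta\nu$ for a vector $\nu$ satisfying the hypotheses of Lemma B.3(c). Concavity and (11) give
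$$G(v)\ge(1-\eta)(r-2\eta)G^*-4\eta G^*\ge(r-7\eta)G^*.\qquad\square$$

**Lemma B.6 (testing).** *With probability at least $0.98$, every candidate satisfies $|\hat\Psi(v)-\Psi(v)|\le\kappa\Psi(v)$.*

*Proof.* Condition on $I_1$, which fixes the $O(\gamma^4\log n)$ candidates. Write $z_i=x_i\cdot v$ and $\tilde z_i=\Pi x_i\cdot\Pi v$. By the projection bound, with probability at least $0.99$ we have $|\tilde z_i-z_i|\le\kappa/16$ for all instances and candidates. Condition on such a $\Pi$.

Let $\chi_i=\phi_i-\bar\phi_i$. If $\chi_i(z_i)$ or $\chi_i(\tilde z_i)$ is nonzero, then $|z|\ge1$ on the segment between the two arguments, because $k\ge2$. On that segment, (8) gives $|\chi_i'|\le|\phi_i'|\le4\phi_i$. In all cases, therefore,
$$|\chi_i(\tilde z_i)-\chi_i(z_i)|\le(e^{\kappa/4}-1)\phi_i(z_i)\le\tfrac\kappa2\phi_i(z_i).$$
So the conditional mean of $\hat\Psi(v)$ is within $\kappa\Psi(v)/2$ of $\Psi(v)$.

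By (8) and (9),
$$h_i\bar\phi_i(z_i)\le e^k\tau_i\|v\|_H^2,\qquad h_i\chi_i(\tilde z_i)\le2h_i\phi_i(z_i)\le e^s\tau_i\|v\|_H^2 .$$
The sampling rates are $Pe^k$ and $Pe^s$, respectively. Hence the conditional variance is at most
$$\frac{\|v\|_H^2}P\cdot2\Psi(v)\le\frac{4\gamma\Psi(v)^2}P,$$
using Lemma B.3(a). By Chebyshev's inequality, a deviation from the mean exceeding $\kappa\Psi(v)/2$ has probability at most $16\gamma/(P\kappa^2)=O(\gamma^{-5}/\log n)$. A union bound completes the proof. $\square$

On the event of Lemma B.6, the score in line 5 lies between $G(v)-4\kappa\Psi(v)$ and $G(v)$. Since $0$ is a candidate, $G(\hat u)\ge0$. This suffices if $G^*<1/(2n)$.

Otherwise, the candidate of Lemma B.5 has nonnegative gain, so $\Psi(v)\le g\cdot v\le8\gamma G^*$. Therefore
$$G(\hat u)\ge(r-7\eta-32\kappa\gamma)G^*=(r-8\eta)G^*=\rho G^* .$$
The total failure probability is at most $0.04$.

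#### The deterministic learner

For a list $I$ of instances, possibly with altered weights $h_i$, write $\Phi_I(u)=\sum_{i\in I}h_i\phi_i(x_i\cdot u)$. Put $\kappa_0=1/(\gamma^3\log n)$ and $R=\lceil C\gamma e^s\kappa_0^{-2}\log^5n\rceil$, where $C$ is a large constant.

**Lemma B.7 (halving).** *Suppose $2Rd<|I|\le n$ and $\Phi_I\le n^2$ on the ball of radius $s$. One can delete at least a quarter of $I$ and double some remaining weights so that $\Phi_I$ changes by at most $\kappa_0(\Phi_I+n^{-3})$ throughout that ball.*

*Proof.* Let $H_I=\sum_{i\in I}h_ix_ix_i^\top$, with pseudoinverse $H_I^+$. The scores $h_ix_i^\top H_I^+x_i$ sum to at most $d$. Hence the set $J$ of instances with score at most $1/R$ contains at least half of $I$. For independent uniform signs $\varepsilon_i$, put
$$Y_u=\sum_{i\in J}\varepsilon_ih_i\phi_i(x_i\cdot u),\qquad|u|_J=\max_{i\in J}\sqrt{h_i}\,|x_i\cdot u| .$$

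Let $U_\Lambda=\{u:\|u\|\le s,\ \Phi_I(u)\le\Lambda\}$. By (9), $\sqrt{\phi_i}$ is $\sqrt{e^s/2}$-Lipschitz on $[-s,s]$. Factoring a difference of squares gives, for $u,u'\in U_\Lambda$,
$$\sum_{i\in J}h_i^2\big(\phi_i(x_i\cdot u)-\phi_i(x_i\cdot u')\big)^2\le2e^s\Lambda\,|u-u'|_J^2 .$$
By (8), $U_\Lambda$ lies in the ellipsoid $\|u\|_{H_I}^2\le2\gamma\Lambda$, on which $|u|_J\le\sqrt{2\gamma\Lambda/R}$. Apply Dudley's inequality, using the volume bound at relative scales below $1/d$ and the dual Sudakov bound above. This gives
$$\mathbb E\sup_{U_\Lambda}|Y_u|=O\big(\Lambda\sqrt{\gamma e^s/R}\,\log^{3/2}n\big).$$

Divide by $\Lambda$ and sum over the $O(\log n)$ values $\Lambda=2^jn^{-3}\le2n^2$, $j\ge0$. Some choice of signs then satisfies $\sup_{U_\Lambda}|Y_u|\le\kappa_0\Lambda/2$ for all these values at once. It follows that $|Y_u|\le\kappa_0(\Phi_I(u)+n^{-3})$ on the whole ball.

Reverse all signs if necessary, so that at least half are negative. Replace $h_i$ by $(1+\varepsilon_i)h_i$ for $i\in J$. $\square$

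The learner halves each incoming batch until at most $2Rd$ instances remain. Whenever two stored lists represent equally many batches, it merges them and halves again to that size. It thus holds $O(\log n)$ lists and at most $n$ instances. Each weight is determined by $a_i$, a batch index and a count of doublings. The memory is $(\gamma\log n)^{O(1)}S_{\rm det}$.

Each instance takes part in $O(\log n)$ halvings, and there are at most $n$ halvings in total. Discounting multiplies both the functions and their errors by $\delta$. The exact sum is at most $n\gamma^2/8$ on the ball of radius $s$, so the hypothesis $\Phi_I\le n^2$ holds inductively. The stored lists, together with the ridge term, give a function $\tilde\Psi$ with
$$|\tilde\Psi(u)-\Psi(u)|\le\kappa\Psi(u)+n^{-2}\qquad(\|u\|\le s).$$

The learner outputs a maximizer of $g\cdot u-\tilde\Psi(u)/(1-\kappa)$ over this ball. Compare it with $v=ru^*$, for which $G(v)\ge rG^*$ and, by Lemma B.3(b), $\Psi(v)\le8\gamma G^*$. We obtain
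$$G(\hat u)\ge G(v)-4\kappa\Psi(v)-4n^{-2}\ge(r-\eta)G^*-4n^{-2}\ge\rho G^*-\frac1{2n}.\qquad\blacksquare$$
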